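\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\usepackage{algorithm,algpseudocode}
\biboptions{numbers,sort&compress}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{remark}{Remark}
\newdefinition{assumption}{Assumption}
\newdefinition{example}{Example}
\newdefinition{definition}{Definition}
\newproof{proof}{Proof}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Global Regret of Privacy-Preserving Distributed Online Nonconvex Optimization: Minimax Exponents and a Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study distributed online optimization of nonconvex costs when an eavesdropper reads every message, and we measure regret against the global minimizer in hindsight. There are $N\ge2$ nodes on a $B$-strongly connected digraph, and they share no secrets. The costs are fixed in advance and are revealed in full to their owners. Each single cost is protected by one privacy budget $\epsilon\le1$ for the whole horizon $T$. Consider $\beta$-smooth costs with bounded gradients on a convex body in $\mathbb{R}^d$, with all parameters other than $T$ fixed. We prove that the minimax regret under $\epsilon$-differential privacy is $\Theta(\sqrt T)$ for $d\le3$, is $\sqrt T$ up to a factor $\ln^{3/2}T$ for $d=4$, and is $\Theta(T^{1-2/d})$ for $d\ge5$. Under $(\epsilon,T^{-\gamma})$-differential privacy with $\gamma>2$, it is $\Theta(\sqrt T)$ for $d\le7$ and $T^{1-4/d}$ up to a factor $\ln T$ for $d\ge8$. In contrast, the exponent is $1/2$ in every dimension if the costs are convex, if privacy is dropped, or if there is a trusted curator. The results extend to every H\"older smoothness. The upper bounds are attained by a multiscale mirror descent algorithm, and the lower bounds allow unlimited computation and communication.
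\end{abstract}

\begin{keyword}
Nonconvex problems \sep differential privacy \sep distributed online optimization \sep minimax regret \sep mirror descent.
\end{keyword}
\end{frontmatter}

\section{Introduction}

In distributed online optimization, every node of a network receives its own stream of costs, and the decisions of each node are judged by the sum of all streams. For convex costs, the regret against the best fixed decision is of order $\sqrt T$ over a horizon $T$, and the influence of the network is well understood (\cite{SJ,Wan}).

The messages that make cooperation possible also carry information about the costs. Differential privacy (\cite{DMNS}) limits this information, and it has been built into distributed subgradient and mirror descent methods for convex costs (\cite{Zhu,Yuan}). Zhou and Li (\cite{ZL}) extended this line to smooth nonconvex costs. With a privacy budget $\epsilon$ in each round, they obtained an $O(\sqrt T)$ bound on the first-order regret of Lu and Wang (\cite{LW}), so privacy leaves the order of that regret unchanged. However, a node that stays at an interior local maximum has zero first-order regret. The bound therefore leaves open how well a private network can solve the minimization problem itself.

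Global minimization is computationally hard in high dimension, but this does not prevent small regret. Without privacy, the nodes can forward their costs and run exponential weights, which gives regret $\widetilde O(\sqrt T)$ for Lipschitz costs in every dimension (\cite{Krichene}; see \cite{Jiang} for an oracle-based distributed method). Privacy alone does not prevent it either. A single $\epsilon$-private learner can achieve regret $\widetilde O(d^2\sqrt T+d^5/\epsilon)$ for bounded Lipschitz costs without convexity (\cite[Corollary~1]{Few}). Finally, for convex costs, a network that publishes each gradient with Laplace noise keeps the order $\sqrt T$.

We show that privacy, distribution and nonconvexity together change the exponent, and we determine the new exponent. There are two difficulties. A lower bound must cover protocols that exchange any number of real-valued messages and never publish their decisions. An upper bound must let the nodes compare decisions all over the constraint set, although each cost may influence the messages only slightly. Table~\ref{tab} compares the results.

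\begin{table}[h]
\centering\footnotesize
\caption{Regret for smooth nonconvex costs as a function of $T$. The budget refers to the whole horizon, and $\gamma>2$.}\label{tab}
\begin{tabular}{c|c|c|c|l}
\hline
Reference & Model & Budget & Regret & Bound\\ \hline
\cite{ZL} & network & $T\epsilon$ & first-order & $O(\sqrt T)$\\
\cite{Few} & one learner & $\epsilon$ & global & $\widetilde O(\sqrt T)$ for every $d$\\ \hline
this paper & network & $\epsilon$ & global & $\Theta(\sqrt T)$ for $d\le3$\\
 & & & & $\widetilde\Theta(\sqrt T)$ for $d=4$\\
 & & & & $\Theta(T^{1-2/d})$ for $d\ge5$\\ \hline
this paper & network & $(\epsilon,T^{-\gamma})$ & global & $\Theta(\sqrt T)$ for $d\le7$\\
 & & & & $\widetilde\Theta(T^{1-4/d})$ for $d\ge8$\\ \hline
\end{tabular}
\end{table}

Our contributions concern costs of H\"older smoothness $s$, where $s=2$ covers $\beta$-smooth costs. Throughout, the costs are fixed in advance, each node sees its own costs in full, all messages are public, and the nodes share no secrets.

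We give an $\epsilon$-private mirror descent algorithm for $\epsilon\le1$. For $d>2s$ and large $T$, its regret is $O(NT(NT\epsilon)^{-s/d})$, with no logarithmic factor. Each report of a node consists of the index of one multiscale coefficient and one randomized bit. A Gaussian version is $(\epsilon,\delta)$-private and replaces $NT\epsilon$ by $NT^2\epsilon^2$, up to logarithmic factors (Theorems~\ref{thm:priv} and~\ref{thm:upper}).

We prove that, for $N\ge2$, every $\epsilon$-private protocol has regret at least $cNT(1+NT\epsilon)^{-s/d}$. The same holds with $NT^2\epsilon^2$ under $(\epsilon,\delta)$-privacy if $\epsilon\le1$ and $\delta\le10^{-5}/(NT^2)$. For $\beta$-smooth costs on the unit ball with $d\ge15$, the average regret of an $\epsilon$-private network stays above an absolute multiple of $\beta$ until $NT\epsilon$ exceeds $2^d$ (Theorems~\ref{thm:lower} and~\ref{thm:minimax}).

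The proofs draw on several known ideas. McGregor et al.\ (\cite{McG}) connected two-party privacy with information cost, and Bar-Yossef et al.\ (\cite{BJKS}) developed the Hellinger method for set disjointness that we use. Alistarh and Korhonen (\cite{AK}) embedded disjointness in distributed nonconvex minimization to bound its communication. Related lower bounds are known for private selection in the local model (\cite{Ullman}) and from noisy aggregates (\cite{Asi}). Our treatment of $\delta>0$ uses the fingerprinting argument (\cite{DSSUV}) in the Fisher information form of \cite{CCV}. On the algorithmic side, perturbing the coefficients of a cost goes back to \cite{NTC}, and multiscale learning from partial feedback appears in \cite{Chain}. The square-root entropy is from \cite{AB}, and its sum with the Shannon entropy is used in \cite{ZS}. To our knowledge, the minimax rates are new, as is the multiscale mirror map with its sampling and clipping rule.

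Section~2 describes the problem and Section~3 the algorithm. Section~4 analyzes its privacy and regret. Section~5 proves the lower bounds and states the minimax rates. Section~6 concludes.

Notations: $\|\cdot\|$ is the Euclidean norm, $z_+=\max\{z,0\}$, and $\nu$ denotes a multi-index. The positive constants $C$ and $c$ depend only on $d$, $s$, $L$ and $\Omega$ (introduced below) and may change from line to line. A tilde hides logarithmic factors. For probability laws $P$ and $P'$, $\mathrm{TV}$ is the total variation distance, $\mathrm{KL}$ is the relative entropy in nats, and $h^2(P,P')=1-\int\sqrt{dP\,dP'}$. The Hellinger distance $h$ is a metric, $h^2$ is convex in each argument, $\mathrm{TV}\le\sqrt2\,h$, and $\mathrm{KL}\ge2h^2$.

\section{Preliminaries and Problem Description}

\subsection{Graph theory}

The nodes $V=\{1,\dots,N\}$ communicate over a given sequence of digraphs $(V,E(t))$. Node $j$ can send to node $i$ in round $t$ if $(j,i)\in E(t)$. The sequence is $B$-strongly connected if the union of $E((k-1)B+1),\dots,E(kB)$ is strongly connected for every $k\ge1$.

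Let $\tau\ge1$ be an integer such that a message held by any node at the start of any round reaches all nodes within $\tau$ rounds when it is relayed. Under $B$-strong connectivity one may take $\tau=NB$. Indeed, $NB$ consecutive rounds contain $N-1$ of the above windows, and each window informs a new node until all are informed. No weight matrices are needed.

\subsection{Problem description}

In round $t$, node $i$ chooses $x_t^i\in\Omega$ and then learns its cost function $f_t^i$. The nodes compete with the solution of
\begin{equation}\label{problem}
\min_{x\in\Omega}\ \sum_{t=1}^T\sum_{j=1}^N f_t^j(x).
\end{equation}

\begin{assumption}\label{A1}
The sequence of digraphs is $B$-strongly connected.
\end{assumption}

\begin{assumption}\label{A2}
The set $\Omega\subset\mathbb{R}^d$ is convex and compact, with nonempty interior.
\end{assumption}

\begin{assumption}\label{A3}
The costs are fixed before the first round. For given $s,L>0$, each cost $f$ has continuous derivatives of all orders $|\nu|<s$, and for all $x,y\in\Omega$,
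\begin{align*}
|\partial^\nu f(x)|&\le L &&\text{if } |\nu|<s,\\
|\partial^\nu f(x)-\partial^\nu f(y)|&\le L\|x-y\|^{s-|\nu|} &&\text{if } |\nu|=\lceil s\rceil-1 .
\end{align*}
\end{assumption}

Subtracting a constant from a cost does not affect (\ref{problem}). Hence the $\beta$-smooth costs with bounded gradients of \cite{ZL} are covered by $s=2$, and Lipschitz costs by $s=1$.

\begin{example}\label{ex}
In the localization problem considered in \cite{ZL}, a sensor at $p_i$ measures a range $\varrho_t^i$, and $f_t^i(x)=\frac12(\|x-p_i\|-\varrho_t^i)^2$. Let the positions and ranges be bounded. Then Assumption~\ref{A3} holds with $s=1$. If the sensors keep a fixed positive distance from $\Omega$, it holds for every $s$ with a suitable $L$.
\end{example}

\begin{definition}
The global regret of node $i$ is
\[
R_T^i=\sum_{t=1}^T\sum_{j=1}^N f_t^j(x_t^i)-\min_{x\in\Omega}\sum_{t=1}^T\sum_{j=1}^N f_t^j(x).
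\]
\end{definition}

The lower bounds apply to the following class of algorithms.

\begin{definition}\label{def:protocol}
In a protocol, the nodes hold independent private random seeds and send finitely many messages in a fixed order. Messages take values in arbitrary standard Borel spaces and may be empty. Each message and each decision of a node is a measurable function of its seed, the costs revealed to it so far, and the earlier messages. Public randomness counts as an initial message. The transcript $\Pi$ is the list of all messages.
\end{definition}

\begin{remark}
As in \cite{ZL}, the eavesdropper sees the transcript but need not see the decisions. Definition~\ref{def:protocol} places no limit on computation or on the number of messages in a round. It excludes secure links and secret shared keys.
\end{remark}

\section{Algorithm Design}

The algorithm turns (\ref{problem}) into a linear problem over a polytope and runs mirror descent there. Version P is for pure privacy, and Version G uses Gaussian noise. Let $0<\epsilon\le1$ and $0<\delta\le1/2$. The block length $b$ and the effective sample size $n$ are
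\begin{equation}\label{bn}
\begin{aligned}
\text{P:}\quad& b=\lceil\max\{\tau,1/\epsilon\}\rceil, && n=NT\epsilon;\\
\text{G:}\quad& b=\tau, && n=\frac{NT^2\rho}{\ln^3(eNT)},\quad \rho=\frac{\epsilon^2}{16\ln(1/\delta)}.
\end{aligned}
\end{equation}
We assume $n\ge1$ and put $J=\lceil d^{-1}\log_2n\rceil$.

\emph{Multiscale features.} Translate and rescale so that $\Omega\subset[0,1)^d$, which only changes $L$. Let $X\subset\Omega$ be a finite net of radius $2^{-J\max\{s,1\}}$. For $0\le j\le J$, a cell of level $j$ is a dyadic cube $U=o_U+2^{-j}[0,1)^d$ that meets $\Omega$. Let $Q$ be the number of multi-indices with $|\nu|<s$. For $k=(U,\nu)$ with $|\nu|<s$, define
\[
\chi_k(x)=Q^{-1}\,\mathbf 1_U(x)\,\big(2^j(x-o_U)\big)^\nu .
\]
Let $K_j$ consist of the indices of level $j$ for which $\chi_k$ does not vanish identically on $X$. Then $|K_j|\le M_j:=Q2^{jd}$. Write $\chi(x)$ for the vector of all these features and $\mathcal P$ for the convex hull of $\chi(X)$. Every $q\in\mathcal P$ satisfies
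\begin{equation}\label{mass}
q_k\ge0,\qquad \sum_{k\in K_j}q_k\le1,\qquad \sum_{k\in K_j}\sqrt{q_k}\le\sqrt{M_j}.
\end{equation}

Fix a point $z_U\in U\cap\Omega$ in every cell. Let $P_Uf$ be the Taylor polynomial of $f$ at $z_U$ of degree $\lceil s\rceil-1$. Let $U'$ be the parent of $U$, with $P_{U'}f=0$ at level $0$. The coefficients $c_k(f)$ are defined by
\[
P_Uf-P_{U'}f=\sum_{|\nu|<s}c_{(U,\nu)}(f)\,\chi_{(U,\nu)}\quad\text{on }U.
\]
Lemma~\ref{lem:taylor} below gives a constant $A$ such that $|c_k(f)|\le A_j:=A2^{-js}$ for $k\in K_j$. The budget is divided among the levels in the proportions
\[
\lambda_j=2^{j(d-2s)/3}\Big/\sum_{l=0}^J2^{l(d-2s)/3}.
\]

\emph{Blocks.} Put $H=\lceil T/(2b)\rceil$. Append zero costs so that there are $2H$ blocks of $b$ rounds. As in \cite{WO}, two independent copies of the algorithm serve the odd and the even blocks. The reports made at the end of a block are relayed during the next block, so all nodes have them when the same copy plays again. We describe one copy and number its blocks $r=1,\dots,H$. Let
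\[
c_r^i=\frac1b\sum_{t\text{ in block }r}c(f_t^i),\qquad c_r=\frac1N\sum_{i=1}^Nc_r^i .
\]

\emph{Mirror step.} The mirror map on $\mathcal P$ is
\begin{equation}\label{mirror}
\varphi(q)=\sum_{j=0}^J\sum_{k\in K_j}\big(\kappa_j\,q_k\ln q_k-2w_j\sqrt{q_k}\big),\qquad \kappa_j=A_j\sqrt H,
\end{equation}
where the weights $w_j\ge0$ depend on the version. Given an estimate $G_{r-1}$ of $c_1+\dots+c_{r-1}$, a node computes
\begin{equation}\label{step}
q_r=\arg\min_{q\in\mathcal P}\{\ip{G_{r-1}}{q}+\varphi(q)\}.
\end{equation}
The minimizer is unique by strict convexity. All its coordinates are positive, because $\mathcal P$ contains such a point and $z\ln z$ has slope $-\infty$ at $0$. The node then draws its decision from any distribution on $X$ under which $\chi(x)$ has mean $q_r$.

\emph{Version P.} Put $m=\lfloor b\epsilon\rfloor\ge1$ and $w_j=A_j\sqrt{H/(Nm\lambda_j)}$. At the end of block $r$, node $i$ makes $m$ independent reports $(k,Y)$ with $Y\in\{-1,1\}$. The index $k\in K_j$ has probability $\pi_{r,k}$, where
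\begin{equation}\label{report}
\pi_{r,k}=\lambda_j\frac{\sqrt{q_{r,k}}}{\sum_{l\in K_j}\sqrt{q_{r,l}}},\qquad
\Pb[Y=y\mid k]=\frac12\Big(1+\frac{y\,c^i_{r,k}}{3A_j}\Big).
\end{equation}
From the $Nm$ reports of the block, every node forms
\begin{equation}\label{est}
\hat c_{r,k}=\frac{3A_j}{Nm\,\pi_{r,k}}\sum_{\text{reports with index }k}Y .
\end{equation}
It obtains $g_{r,k}$ by clipping $\hat c_{r,k}$ to absolute value at most $A_j+w_j/(2\sqrt{q_{r,k}})$, and sets $G_r=G_{r-1}+g_r$ with $G_0=0$. All nodes thus hold the same $G_r$.

\emph{Version G.} Put $w_j=0$, $\ell=1+\lfloor\log_2H\rfloor$ and
\begin{equation}\label{sigma}
\sigma_j^2=\frac{2\ell A_j^2M_j}{b^2\rho\lambda_j}.
\end{equation}
We use the tree mechanism (\cite{DNPR,CSS}). Whenever a dyadic interval $I\subseteq\{1,\dots,H\}$ ends, node $i$ reports $\sum_{r\in I}c_r^i$ with independent $\mathcal N(0,\sigma_j^2)$ noise in each coordinate of level $j$. The set $\{1,\dots,r\}$ is a disjoint union of at most $\ell$ dyadic intervals. To form $G_r$, a node sums the corresponding reports and divides by $N$. Following \cite{AS}, it then adds fresh Gaussian noise so that the total noise variance in each coordinate of level $j$ is exactly $\ell\sigma_j^2/N$. This is also done for $r=0$.

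\begin{algorithm}[H]
\caption{Private distributed multiscale mirror descent (one copy, node $i$).}\label{alg}
\begin{algorithmic}[1]
\State Input: $T,N,\tau,s,L,\Omega$ and the privacy parameters.
\For{$r=1,\dots,H$}
\State Form $G_{r-1}$ from the received reports and compute $q_r$ by (\ref{step}).
\State Draw $x\in X$ with $\E[\chi(x)\mid q_r]=q_r$ and play it throughout block $r$.
\State Compute $c_r^i$ and make the reports of Version P or Version G.
\State Relay all reports of this block during the next $b$ rounds.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
The Shannon terms in (\ref{mirror}) absorb the variation of the costs, and the square-root terms absorb the noise of Version P. Sampling in proportion to $\sqrt{q_{r,k}}$ spends more of the budget where the decisions are likely to fall. It also makes the clipping bias as small as the noise term. There are at most $Cn$ features, and $X$ can be chosen with at most $Cn^{\max\{s,1\}}$ points. Thus (\ref{step}) is a convex program of polynomial size for fixed $d$ and $s$.
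\end{remark}

\section{Algorithm Analyses}

\subsection{Differential privacy analysis}

A data set $\mathcal F=(f_t^i)_{i,t}$ is an array of costs satisfying Assumption~\ref{A3}. We write $\mathcal F^i$ for the costs of node $i$.

\begin{definition}\label{def:dp}
Two data sets are adjacent if they differ in a single cost $f_t^i$. A protocol is $(\epsilon,\delta)$-differentially private if
\[
\Pb_{\mathcal F}[\Pi\in\mathcal O]\le e^\epsilon\,\Pb_{\mathcal F'}[\Pi\in\mathcal O]+\delta
\]
for all adjacent $\mathcal F,\mathcal F'$ and all measurable sets $\mathcal O$ of transcripts. It is $\epsilon$-differentially private if this holds with $\delta=0$.
\end{definition}

\begin{lemma}\label{lem:taylor}
Suppose Assumptions \ref{A2}--\ref{A3} hold. There is $A=A(d,s,L,\Omega)$ such that every cost $f$ has the following properties.
\begin{enumerate}
\item[(i)] $|c_k(f)|\le A_j$ for $k\in K_j$.
\item[(ii)] $|f(x)-\ip{c(f)}{\chi(x)}|\le A_J$ for $x\in X$.
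\item[(iii)] $|f(x)-f(x^\circ)|\le A_J$ if $x\in\Omega$ and $x^\circ$ is a nearest point of $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
At level $0$, (i) follows from the bounds on the derivatives. For $j\ge1$, apply Taylor's theorem to $\partial^\nu f$ on the segment from $z_{U'}$ to $z_U$. This segment lies in $\Omega$ and has length at most $2^{1-j}\sqrt d$, so
\[
|\partial^\nu(P_Uf-P_{U'}f)(z_U)|=|\partial^\nu(f-P_{U'}f)(z_U)|\le C2^{-j(s-|\nu|)}.
\]
Thus $P_Uf-P_{U'}f$ has coefficients at most $C2^{-js}$ in the variable $2^j(x-z_U)$. The variable $2^j(x-o_U)$ differs from it by a vector in $[0,1)^d$, which gives (i).

The sum $\ip{c(f)}{\chi(x)}$ telescopes to $P_Uf(x)$, where $U$ is the cell of level $J$ containing $x$. Taylor's theorem gives (ii). Finally, $|f(x)-f(y)|\le C\|x-y\|^{\min\{s,1\}}$ on $\Omega$, which gives (iii). \qed
\end{proof}

\begin{theorem}\label{thm:priv}
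Suppose Assumptions \ref{A1}--\ref{A3} hold, with $0<\epsilon\le1$, $0<\delta\le1/2$ and $n\ge1$. Then Version P is $\epsilon$-differentially private and Version G is $(\epsilon,\delta)$-differentially private. Both statements remain true if all decisions are published.
\end{theorem}

\begin{proof}
Relayed messages and decisions are computed from the reports and fresh randomness, so it suffices to consider the reports. Changing one cost changes a single vector $c_r^i$ of a single copy. By Lemma~\ref{lem:taylor}, each coordinate of level $j$ changes by at most $2A_j/b$.

In Version P, the probability of a list of reports is a product of the factors in (\ref{report}). The factors $\pi_{r,k}$ are determined by the earlier reports. Hence only the $m$ factors for the bits of node $i$ in block $r$ change. Each is at least $1/3$ and changes by at most $1/(3b)$. The likelihood ratio is therefore at most $(1+1/b)^m\le e^\epsilon$.

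In Version G, the reports form a Gaussian vector with fixed covariance, and block $r$ lies in at most $\ell$ dyadic intervals. After each coordinate is divided by its standard deviation, the squared distance between the two means is at most
\[
\ell\sum_{j=0}^JM_j\frac{(2A_j/b)^2}{\sigma_j^2}=2\rho .
\]
Such a Gaussian mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differentially private (\cite[Propositions 1.3 and 1.6]{BS}). By (\ref{bn}), the first parameter is at most $\epsilon$. \qed
\end{proof}

\begin{remark}\label{rem:group}
An $\epsilon$-private protocol protects the whole cost sequence of a node with budget $T\epsilon$, as one sees by changing the costs one at a time. This is the type of guarantee that results from spending $\epsilon$ in every round, as in \cite{ZL}. Our lower bound for pure privacy uses only this weaker property.
\end{remark}

\subsection{Regret analysis}

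Let $D_\varphi(q',q)=\varphi(q')-\varphi(q)-\ip{\nabla\varphi(q)}{q'-q}$ be the Bregman divergence of (\ref{mirror}). The next lemma separates the roles of its two parts.

\begin{lemma}\label{lem:md}
Let $G_0$ be arbitrary, let $G_r=G_{r-1}+g_r$, and define $q_r$ by (\ref{step}). Suppose that $g_r=g_r'+g_r''$, where
\[
|g'_{r,k}|\le A_j,\qquad |g''_{r,k}|\le\frac{w_j}{2\sqrt{q_{r,k}}}\qquad(k\in K_j).
\]
Then for every $u\in\mathcal P$,
\begin{align*}
\sum_{r=1}^H\ip{g_r}{q_r-u}\le{}& C\sqrt H+2\sum_{j=0}^J\max_{k\in K_j}|G_{0,k}|\\
&+2\sum_{j=0}^J\Big(w_j\sqrt{M_j}+\frac1{w_j}\sum_{r=1}^H\sum_{k\in K_j}q_{r,k}^{3/2}(g''_{r,k})^2\Big).
\end{align*}
The second line is omitted when all $w_j$ are zero.
\end{lemma}

\begin{proof}
Let $\Phi_r=\min_{q\in\mathcal P}\{\ip{G_r}{q}+\varphi(q)\}$. The optimality condition for $q_r$ gives
\[
\Phi_r\ge\Phi_{r-1}+D_\varphi(q_{r+1},q_r)+\ip{g_r}{q_{r+1}}.
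\]
Summing over $r$ and using $\Phi_H\le\ip{G_H}{u}+\varphi(u)$, we obtain
\begin{equation}\label{ftrl}
\begin{aligned}
\sum_{r=1}^H\ip{g_r}{q_r-u}\le{}&\varphi(u)-\varphi(q_1)+\ip{G_0}{u-q_1}\\
&+\sum_{r=1}^H\big(\ip{g_r}{q_r-q_{r+1}}-D_\varphi(q_{r+1},q_r)\big).
\end{aligned}
\end{equation}
By (\ref{mass}), the right side of the first line is at most
\[
\sum_{j=0}^J\Big(\kappa_j\ln(1+M_j)+2w_j\sqrt{M_j}+2\max_{k\in K_j}|G_{0,k}|\Big).
\]

We bound the second line one coordinate at a time. For scalars $q>0$ and $y\ge0$, the divergence in a coordinate of level $j$ is
\[
\kappa_j\Big(y\ln\frac yq-y+q\Big)+w_j\frac{(\sqrt y-\sqrt q)^2}{\sqrt q}.
\]
Put $z=g'/\kappa_j$, so that $|z|\le1$. Maximizing over $y$, with maximizer $y=qe^{-z}$, gives
\[
g'(q-y)-\kappa_j\Big(y\ln\frac yq-y+q\Big)\le\kappa_jq(e^{-z}-1+z)\le\frac{qA_j^2}{\kappa_j}.
\]
If $w_j>0$, put $z=g''\sqrt q/w_j$, so that $|z|\le1/2$. The maximizer is now $y=q/(1+z)^2$, and
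\[
g''(q-y)-w_j\frac{(\sqrt y-\sqrt q)^2}{\sqrt q}\le w_j\sqrt q\,\frac{z^2}{1+z}\le\frac{2q^{3/2}(g'')^2}{w_j}.
\]
Insert both bounds in (\ref{ftrl}) and use (\ref{mass}). The terms involving $\kappa_j$ add up to at most $\sqrt H\sum_jA_j(1+\ln(1+M_j))\le C\sqrt H$. \qed
\end{proof}

The privacy noise enters the regret through the quantity
\begin{equation}\label{Lambda}
\Lambda=\sum_{j=0}^JA_j\sqrt{\frac{M_j}{\lambda_j}}=A\sqrt Q\Big(\sum_{j=0}^J2^{j(d-2s)/3}\Big)^{3/2}.
\end{equation}

\begin{lemma}\label{lem:copy}
Suppose Assumptions \ref{A1}--\ref{A3} hold and $b\le T$. In both versions, for every node, each copy and every fixed $u\in\mathcal P$,
\[
b\,\E\sum_{r=1}^H\ip{c_r}{q_r-u}\le C\sqrt{bT}+\frac{CT\Lambda}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Since $b\le T$, we have $T/2\le bH\le3T/2$.

\emph{Version P.} Condition on the reports of the earlier blocks, which fix $q_r$, and drop the index $r$. Let $k\in K_j$. By (\ref{report}) and (\ref{est}), $\hat c_k$ has mean $c_k$ and variance $v_k\le9A_j^2/(Nm\pi_k)$. By (\ref{mass}), $\pi_k\ge\lambda_j\sqrt{q_k/M_j}$. Hence
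\begin{equation}\label{var}
v_k\sqrt{q_k}\le\Gamma_j:=\frac{9A_j^2\sqrt{M_j}}{Nm\lambda_j}.
\end{equation}
Let $g_k'$ be $\hat c_k$ clipped to $[-A_j,A_j]$, and let $g_k''=g_k-g_k'$. This splitting satisfies the hypothesis of Lemma~\ref{lem:md}. Since $|c_k|\le A_j$, it also satisfies $|g_k''|\le|\hat c_k-c_k|$. Thus (\ref{mass}) and (\ref{var}) give
\begin{equation}\label{stab}
\E\sum_{k\in K_j}q_k^{3/2}(g_k'')^2\le\Gamma_j .
\end{equation}

To bound the clipping bias, use $(z-y)_+\le z^2/(4y)$ with $y=w_j/(2\sqrt{q_k})$:
\[
|\E g_k-c_k|\le\E\big(|\hat c_k-c_k|-y\big)_+\le\frac{v_k\sqrt{q_k}}{2w_j}\le\frac{\Gamma_j}{2w_j}.
\]
This bound is uniform over $k\in K_j$, so it controls the bias at $u$ as well as at $q$. By (\ref{mass}),
\begin{equation}\label{bias}
\ip{c-\E g}{q-u}\le\sum_{j=0}^J\Gamma_j/w_j .
\end{equation}
Lemma~\ref{lem:md} with $G_0=0$, together with (\ref{stab}) and (\ref{bias}), yields
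\begin{align*}
\E\sum_{r=1}^H\ip{c_r}{q_r-u}&\le C\sqrt H+\sum_{j=0}^J\Big(2w_j\sqrt{M_j}+\frac{3H\Gamma_j}{w_j}\Big)\\
&=C\sqrt H+\frac{29H\Lambda}{\sqrt{HNm}}.
\end{align*}
Since $m\ge b\epsilon/2$, we have $HNm\ge n/4$. Multiplying by $b$ proves the claim.

\emph{Version G.} The vectors $c_r$ are deterministic. For each $r$, the estimate $G_r$ has the law of $c_1+\dots+c_r+Z$, where $Z$ has independent centered Gaussian coordinates of variance $\ell\sigma_j^2/N$ at level $j$. The expectation to be bounded depends only on these marginal laws. We may therefore use the same $Z$ for all $r$, and apply Lemma~\ref{lem:md} with $G_0=Z$, $g_r'=c_r$ and $g_r''=0$. The Gaussian maximal inequality and (\ref{sigma}) give
\[
\sum_{j=0}^J\E\max_{k\in K_j}|Z_k|\le\sum_{j=0}^J\sigma_j\sqrt{\frac{2\ell\ln(2M_j)}N}\le\frac{2\ell\sqrt{\ln(2M_J)}}{b\sqrt{N\rho}}\,\Lambda .
\]
Both $\ell$ and $\ln(2M_J)$ are at most $C\ln(eNT)$. By (\ref{bn}), the right side is at most $CT\Lambda/(b\sqrt n)$. \qed
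\end{proof}

\begin{theorem}\label{thm:upper}
Under the hypotheses of Theorem~\ref{thm:priv}, with $b$ and $n$ given by (\ref{bn}), both versions of Algorithm~\ref{alg} satisfy
\[
\E[R_T^i]\le CN\sqrt{bT}+CNT\,\Psi(n)
\]
for every node $i$, where
\[
\Psi(n)=\begin{cases}
n^{-1/2},& d<2s,\\
n^{-1/2}\ln^{3/2}(en),& d=2s,\\
n^{-s/d},& d>2s.
\end{cases}
\]
\end{theorem}

\begin{proof}
If $b>T$, the claim follows from $R_T^i\le2LNT$. Otherwise, let $x^\circ\in X$ be nearest to a solution of (\ref{problem}), and put $u=\chi(x^\circ)$. By Lemma~\ref{lem:taylor}(ii)--(iii) and the way the decisions are drawn,
\[
\E[R_T^i]\le3NTA_J+Nb\sum_{\text{both copies}}\E\sum_{r=1}^H\ip{c_r}{q_r-u}.
\]
We have $n\le2^{Jd}\le2^dn$. Hence $A_J\le An^{-s/d}\le A\Psi(n)$. By (\ref{Lambda}), $\Lambda$ is at most $C$, $C(J+1)^{3/2}$ and $C2^{J(d/2-s)}$ in the three cases, so $\Lambda/\sqrt n\le C\Psi(n)$. Lemma~\ref{lem:copy} completes the proof. \qed
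\end{proof}

\begin{remark}
Consider Example~\ref{ex} with $N$, $\tau$ and $\epsilon$ fixed. If the sensors keep away from $\Omega$, take $s>d/2$. Version P then has global regret $O(\sqrt T)$, and each measurement is protected with budget $\epsilon$ over the whole horizon. In the plane, with arbitrary bounded sensor positions, the bound is $O(\sqrt T\ln^{3/2}T)$.
\end{remark}

\section{Lower Bounds and Minimax Rates}

We split the nodes into two groups and give the costs many small wells. One well is deep for both groups, and the nodes must find it. We first record the standard product structure of protocols.

\begin{lemma}\label{lem:rect}
Suppose that each $\mathcal F^i$ ranges over a finite set. With respect to a measure that does not depend on the data, the transcript has a density of the form $\prod_i\phi_i(\cdot\,,\mathcal F^i)$. Moreover, the conditional law of the decisions of node $i$ given the transcript depends on the data only through $\mathcal F^i$.
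\end{lemma}

\begin{proof}
We claim that, given any initial segment of the transcript, the seeds are independent and the law of seed $i$ depends on the data only through $\mathcal F^i$. This holds at the start. A new message is a function of the earlier messages and of the seed and data of its sender. Conditioning on it changes only the law of that seed, so the claim follows by induction. This proves the last assertion.

It also shows that the conditional law of each message depends on the data only through those of its sender. This law has a density with respect to its average over the finitely many values of the sender's data. Multiply these densities and group them by sender. \qed
\end{proof}

The next lemma bounds what an approximately private transcript reveals about one random cost.

\begin{lemma}\label{lem:record}
Let a protocol be $(\epsilon,\delta)$-differentially private with $\epsilon\le1$. Suppose that one cost is determined by a vector $\xi\in\{0,1\}^M$ with independent coordinates, and that $\xi$ is independent of the other costs. Then $\zeta=\xi-\E\xi$ satisfies
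\[
\E\big\|\E[\zeta\mid\Pi]\big\|^2\le2\epsilon^2+8\delta M .
\]
\end{lemma}

\begin{proof}
Let $P$ be the joint law of $(\xi,\Pi)$ and $P'$ the product of its marginals. Averaging the privacy inequality shows that $P(\mathcal O)\le e^\epsilon P'(\mathcal O)+\delta$ for all events $\mathcal O$, and the same with $P$ and $P'$ exchanged. Hence the measures
\[
\omega_1=(P-e^\epsilon P')_+\le P,\qquad \omega_2=(e^{-\epsilon}P'-P)_+\le P'
\]
have mass at most $\delta$, and $|P-P'|\le(e^\epsilon-1)P'+\omega_1+\omega_2$.

Put $v=\E_P[\zeta\mid\Pi]$, $\eta^2=\E\|v\|^2$ and $Z=\ip{v}{\zeta}$. Then $\E_PZ=\eta^2$, $\E_{P'}Z=0$ and $\E_{P'}Z^2\le\eta^2/4$. Since $|Z|\le\sqrt M\|v\|$, the Cauchy--Schwarz inequality gives $\int|Z|\,d\omega_l\le\eta\sqrt{\delta M}$ for $l=1,2$. Therefore
\[
\eta^2\le(e^\epsilon-1)\eta/2+2\eta\sqrt{\delta M}\le\eta\big(\epsilon+2\sqrt{\delta M}\big),
\]
which proves the claim. \qed
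\end{proof}

\emph{The hard costs.} Let $N\ge2$. We treat two cases together. In this construction and in Theorem~\ref{thm:lower}, $n$ has the following meaning.
\begin{enumerate}
\item[(I)] The protocol is $\epsilon$-differentially private, $\epsilon>0$, $\delta=0$, and $n=NT\epsilon$.
\item[(II)] The protocol is $(\epsilon,\delta)$-differentially private, $0<\epsilon\le1$, $\delta\le10^{-5}/(NT^2)$, and $n=NT^2\epsilon^2$.
\end{enumerate}
Let $\Omega$ contain a ball of radius $R$, and put
\[
M=\lceil10^4(n+1)\rceil,\qquad r_0=\tfrac R4M^{-1/d}.
\]
By a volume comparison, a maximal $2r_0$-separated subset of the concentric ball of radius $R/2$ has at least $M$ points. Hence $\Omega$ contains disjoint open balls $S_1,\dots,S_M$ of radius $r_0$, with centers $z_k$.

Fix a smooth function $\psi$ supported in the open unit ball, with $0\le\psi\le1=\psi(0)$. Put
\[
\psi_k(x)=a\,\psi\big((x-z_k)/r_0\big),\qquad a=c\,r_0^s .
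\]
The supports are disjoint. Thus, for small enough $c$, every combination of the $\psi_k$ with coefficients in $[-1,1]$ satisfies Assumption~\ref{A3}. For $s=2$ we may instead take
\begin{equation}\label{bump}
\psi(x)=(1-\|x\|^2)_+^2,\qquad a=\beta r_0^2/8 .
\end{equation}
Then $\psi_k$ is continuously differentiable, and its Hessian in $S_k$ has eigenvalues in $[-\beta/2,\beta]$. All such combinations are therefore $\beta$-smooth, with gradients bounded by $\beta r_0$.

Fix a node $i_0$. Split $V$ into groups $V_1\ni i_0$ and $V_2$, with $|V_1|=\lfloor N/2\rfloor$. Let $\mu$ be uniform on $\{1/4,3/4\}$ in case (I), and uniform on $[1/4,3/4]$ in case (II).

The \emph{base distribution} is defined as follows. Independently for each well $k$, choose an owner $O_k\in\{1,2\}$ uniformly. Draw the depth $u_k^{O_k}$ of the owner from $\mu$, and set the depth of the other group to $1/4$. A node $i\in V_l$ receives the costs
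\[
f_t^i=-\sum_{k=1}^M\xi_{t,k}^i\,\psi_k .
\]
In case (I), $\xi_{t,k}^i=u_k^l$. In case (II), given the depths, the $\xi_{t,k}^i$ are independent Bernoulli variables with means $u_k^l$. Only finitely many data sets occur, so Lemma~\ref{lem:rect} applies.

For a well $k$, let $W_k$ list the owners of all other wells in case (I), and their owners and depths in case (II). For $y,z\in\{0,*,1\}$, let $P_k^{yz}$ be the law of $\Pi$ given $W_k$ when $u_k^1$ is set according to $y$ and $u_k^2$ according to $z$. Here $0$ means depth $1/4$, $1$ means depth $3/4$, and $*$ means a draw from $\mu$. Thus $P_k^{*0}$ and $P_k^{0*}$ arise from the base distribution with $O_k=1$ and $O_k=2$, respectively. Put
\[
h_{k,1}=h(P_k^{*0},P_k^{00}),\qquad h_{k,2}=h(P_k^{00},P_k^{01}).
\]

\begin{lemma}\label{lem:info}
In both cases,
\[
\sum_{k=1}^M\E\big[h_{k,1}^2+h_{k,2}^2\big]\le4n+16NT^2\delta M .
\]
\end{lemma}

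\begin{proof}
\emph{Case (I).} By Remark~\ref{rem:group}, the likelihood ratio of the transcript under any two data sets is at most $e^{NT\epsilon}$. Hence the conditional mutual information between the depths and $\Pi$, given the owners $O$, is at most $n$. The depths are independent given $O$, so
\[
\sum_{k=1}^MI_k\le n,\qquad I_k:=I(u_k^{O_k};\Pi\mid O).
\]
Averaging over the owner and the depth of well $k$, and using $\mathrm{KL}\ge2h^2$, gives
\begin{align*}
I_k\ge\tfrac12\E\big[&h^2(P_k^{00},P_k^{*0})+h^2(P_k^{10},P_k^{*0})\\
&+h^2(P_k^{00},P_k^{0*})+h^2(P_k^{01},P_k^{0*})\big].
\end{align*}
The first term is $h_{k,1}^2$. By the triangle inequality, the last two terms add up to at least $h_{k,2}^2/2$. Thus $\E[h_{k,1}^2+h_{k,2}^2]\le4I_k$.

\emph{Case (II).} Fix all depths $u$ in $[1/4,3/4]$. Let $\zeta_{t,k}^i=\xi_{t,k}^i-\E_u\xi_{t,k}^i$, and define
\[
e_k(u)=T\sum_{i=1}^N\sum_{t=1}^T\E_u\big(\E_u[\zeta_{t,k}^i\mid\Pi]\big)^2 .
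\]
Lemma~\ref{lem:record} gives
\begin{equation}\label{esum}
\sum_{k=1}^Me_k(u)\le NT^2(2\epsilon^2+8\delta M).
\end{equation}

Now vary one depth $v=u_k^l$. The density $p_v$ of $\Pi$ is a finite mixture whose weights are positive polynomials in $v$, and
\[
\partial_v\ln p_v(\Pi)=\frac1{v(1-v)}\sum_{i\in V_l}\sum_{t=1}^T\E_u[\zeta_{t,k}^i\mid\Pi].
\]
By Lemma~\ref{lem:rect}, the data of different nodes remain independent given $\Pi$. Hence terms belonging to different nodes $i\ne i'$ are orthogonal, since the mean of their product is $\E_u[\zeta_{t,k}^i\zeta_{t',k}^{i'}]=0$. Applying the Cauchy--Schwarz inequality in $t$, we find that the Fisher information satisfies
\[
\mathcal I(v):=\E_u(\partial_v\ln p_v)^2\le(16/3)^2e_k(u)\le32\,e_k(u).
\]
The squared $L^2$ norm of $\partial_v\sqrt{p_v}$ is $\mathcal I(v)/4$. Thus, for any $v',v''\in[1/4,3/4]$,
\[
h^2(p_{v'},p_{v''})\le\frac1{16}\int_{1/4}^{3/4}\mathcal I(v)\,dv\le\E_{v\sim\mu}\,e_k(u).
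\]
By convexity, the same bound holds when $p_{v'}$ is replaced by its average over $v'\sim\mu$. Apply this with the other group's depth in well $k$ equal to $1/4$. It gives $\E h_{k,l}^2\le\E[e_k(u)\mid O_k=l]$ under the base distribution, for $l=1,2$. Hence $\E[h_{k,1}^2+h_{k,2}^2]\le2\E e_k(u)$, and (\ref{esum}) completes the proof. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{A2} holds and $N\ge2$. For every network, every protocol satisfying (I) or (II), and every node $i_0$, there are costs satisfying Assumption~\ref{A3} such that
\begin{equation}\label{lower}
\E[R_T^{i_0}]\ge cN\sqrt T+cNT(1+n)^{-s/d}.
\end{equation}
Moreover, if $\Omega$ contains a ball of radius $R$, then for every $\beta>0$ and every protocol satisfying (I) or (II) on the class of $\beta$-smooth costs with gradients bounded by $\beta R$, there are costs in that class such that
\begin{equation}\label{explicit}
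\E[R_T^{i_0}]\ge\frac{\beta R^2NT}{3072}\,\lceil10^4(n+1)\rceil^{-2/d}.
\end{equation}
In particular, $\E[R_T^{i_0}]\ge\beta R^2NT/50000$ for such costs if $d\ge15$ and $n\le2^d$.
\end{theorem}

\begin{proof}
Choose a well $k$ uniformly, draw the other wells from the base distribution, and set the depths of well $k$ according to $(y,z)=(*,1)$. We call this the planted distribution. Let $\hat x=x_t^{i_0}$ for an independent uniform round $t$.

We first show that $\hat x$ usually misses $S_k$. Given $W_k$, the data of the two groups are independent. The law of the first group's data depends only on $y$, and that of the second only on $z$. By Lemma~\ref{lem:rect}, $P_k^{yz}$ has a density of the form $\phi_1^y\phi_2^z$. The cut-and-paste identity of \cite{BJKS} follows:
\[
h(P_k^{00},P_k^{*1})=h(P_k^{*0},P_k^{01}).
\]
Two applications of the triangle inequality now give
\[
h(P_k^{*0},P_k^{*1})\le2h_{k,1}+h_{k,2}\le\sqrt{5(h_{k,1}^2+h_{k,2}^2)}.
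\]
Averaging over $k$ and $W_k$, and using Lemma~\ref{lem:info}, we obtain
\begin{equation}\label{tv}
\E\,\mathrm{TV}(P_k^{*0},P_k^{*1})\le\sqrt{40n/M+160NT^2\delta}\le\tfrac18 .
\end{equation}

Under $(*,0)$, the data follow the base distribution conditioned on $O_k=1$, an event of probability $1/2$. The balls are disjoint, so in this case $\hat x\in S_k$ with probability at most $2/M\le1/8$. By Lemma~\ref{lem:rect}, the conditional law of the first group's data given $(k,W_k,\Pi)$ does not depend on $z$. Hence neither does the conditional law of $\hat x$. Together with (\ref{tv}), this shows that under the planted distribution
\begin{equation}\label{hit}
\Pb[\hat x\in S_k]\le\tfrac14 .
\end{equation}

Next we bound the regret. Given all depths, the mean of $N^{-1}\sum_jf_t^j$ is
\[
F=-\sum_{k'=1}^M\frac{|V_1|u_{k'}^1+|V_2|u_{k'}^2}{N}\,\psi_{k'} .
\]
Given the depths, $x_t^{i_0}$ is independent of the costs of round $t$. Comparing with a minimizer of $F$ therefore gives
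\[
\E[R_T^{i_0}]\ge NT\,\E\big[F(\hat x)-\min_\Omega F\big].
\]
Since $|V_1|\le|V_2|$, every well other than $k$ has coefficient at most $\frac14+\frac{|V_2|}{2N}$ in $-F$. The coefficient of well $k$ exceeds this number by
\[
\frac{|V_1|}N\Big(u_k^1-\frac14\Big)\ge\frac13\Big(u_k^1-\frac14\Big).
\]
The variable $u_k^1-\frac14$ lies in $[0,\frac12]$ and has mean $\frac14$. By (\ref{hit}),
\begin{align*}
\E\big[F(\hat x)-\min_\Omega F\big]&\ge\frac a3\,\E\Big[\Big(u_k^1-\frac14\Big)\mathbf 1\{\hat x\notin S_k\}\Big]\\
&\ge\frac a3\Big(\frac14-\frac18\Big)=\frac a{24}.
\end{align*}
Hence some fixed data set has expected regret at least $NTa/24$. This gives the second term of (\ref{lower}), and with (\ref{bump}) it gives (\ref{explicit}). If $d\ge15$ and $n\le2^d$, then $M\le2\cdot10^4\cdot2^d\le4^d$, which gives the last assertion.

For the first term of (\ref{lower}), take one well $\psi_0$ of radius $R/4$. Give all nodes the cost $\varsigma_t\psi_0$, where the $\varsigma_t$ are independent uniform signs. The expected cost of any protocol is zero, while the expected minimum in (\ref{problem}) is at most $-cN\sqrt T$. Taking the worse of the two data sets proves (\ref{lower}). \qed
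\end{proof}

Let $\mathcal R_T(\epsilon,\delta)$ be the infimum, over all $(\epsilon,\delta)$-differentially private protocols on the given network, of the supremum of $\E[R_T^i]$ over nodes and data sets.

\begin{theorem}\label{thm:minimax}
Suppose Assumptions \ref{A1}--\ref{A3} hold, $N\ge2$ and $0<\epsilon\le1$.
\begin{enumerate}
\item[(i)] If $d>2s$, $NT\epsilon\ge1$ and $T\ge\max\{\tau,1/\epsilon\}(NT\epsilon)^{2s/d}$, then
\[
c\,NT(NT\epsilon)^{-s/d}\le\mathcal R_T(\epsilon,0)\le C\,NT(NT\epsilon)^{-s/d}.
\]
\item[(ii)] Let $T\to\infty$ with all other parameters fixed. Then $\mathcal R_T(\epsilon,0)$ is $\Theta(\sqrt T)$ if $d<2s$, and $\Theta(T^{1-s/d})$ if $d>2s$. If $d=2s$, it lies between constant multiples of $\sqrt T$ and $\sqrt T\ln^{3/2}T$.
\item[(iii)] In the same limit, fix $\gamma>2$. Then $\mathcal R_T(\epsilon,T^{-\gamma})$ is $\Theta(\sqrt T)$ if $d<4s$. If $d\ge4s$, it lies between constant multiples of $T^{1-2s/d}$ and $T^{1-2s/d}(\ln T)^{4s/d}$.
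\end{enumerate}
The same statements hold with $s=2$ for the class of $\beta$-smooth costs with a given positive bound on the gradients, with constants that depend on these two bounds.
\end{theorem}

\begin{proof}
For (i) and (ii), combine Version P in Theorems~\ref{thm:priv} and~\ref{thm:upper} with case (I) of Theorem~\ref{thm:lower}. The condition in (i) makes $N\sqrt{bT}$ at most a constant multiple of $NT(NT\epsilon)^{-s/d}$. It holds for all large $T$ when $d>2s$.

For (iii), case (II) applies for large $T$. In Version G, the quantity $n$ of (\ref{bn}) is of order $T^2/\ln^4T$. Hence $T\Psi(n)=o(\sqrt T)$ if $d<4s$, and $T\Psi(n)$ is of order $T^{1-2s/d}(\ln T)^{4s/d}$ otherwise.

For the last statement, the upper bounds apply after each node subtracts a constant from each cost. The lower bounds use the wells (\ref{bump}), scaled by a constant to meet the gradient bound. \qed
\end{proof}

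\begin{remark}
The optimal error for minimizing a function of smoothness $s$ from $n$ evaluations is of order $n^{-s/d}$ (\cite{NY}). By Theorem~\ref{thm:minimax}(i), an $\epsilon$-private network thus performs like an optimizer that is allowed $NT\epsilon$ evaluations, although every node knows its own costs exactly. In case (I), the planted costs do not vary with time. The term $NT(1+NT\epsilon)^{-s/d}$ therefore persists even if each node knows all its costs in advance.
\end{remark}

\section{Conclusion}

We determined the exponent of the minimax global regret for private distributed online optimization of H\"older costs, when all messages are public and the nodes share no secrets. For $\beta$-smooth costs, the exponent is $1/2$ exactly when $d\le4$ under pure privacy, and exactly when $d\le8$ under $(\epsilon,T^{-\gamma})$-privacy with $\gamma>2$. Beyond these dimensions it increases towards $1$, already for two nodes.

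Logarithmic gaps remain at $d=2s$ under pure privacy and for $d\ge4s$ under approximate privacy. We did not determine the optimal dependence of the $\sqrt T$ term on the network and on $\epsilon$. The lower bounds are information-theoretic and use costs with many wells. They do not apply to protocols with cryptographic guarantees or secure links, nor to cost families with few parameters. Finding the corresponding rates for such families is a natural next problem.

\end{document}
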